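# Sharp Growth Limits for Input Bias Estimation on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khosravian, Trumpf, Mahony and Lageman proved local convergence of an observer for the state $X$ and the input bias of an invariant system on a Lie group, assuming that state and input stay bounded. We determine how fast the state may grow. Fix a connected Lie group, a smooth nondegenerate invariant cost and a nondecreasing envelope $\omega$. If $\int^\infty dt/\omega=\infty$, we construct a positive definite gain, not uniformly bounded, with which the same observer converges locally whenever $\|\mathrm{Ad}_{X(t)}^{-1}\|=O(\omega(t))$. The input may be unbounded, and convergence survives small integrable drift of the bias and the references. If the integral is finite and the adjoint group is unbounded, there is a trajectory of this growth along which every positive semidefinite gain fails and no estimator of any kind tolerates such drift.

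For bounded inputs, the standard error can be given exponential decay exactly when $\mathrm{Ad}$ is bounded, and power law decay exactly when $\mathrm{Ad}$ grows at most linearly, with constants independent of the initial time. For real algebraic groups, we characterize linear growth in the Lie algebra and show that on every remaining group the impossibility results apply to some bounded input. The groups $\mathsf{SO}(3)$, $\mathsf{SE}(3)$ and $\mathsf{SL}(3)$ realize the three cases.

## 1. Introduction

Invariant observers on Lie groups are attractive because their performance can be made independent of the trajectory being observed [2, 3]. A bias in the measured input changes this. Bias estimators were first developed for attitude [4] and pose [5, 6]. Khosravian *et al.* [1] treated general Lie groups with homogeneous outputs. They showed that the standard error dynamics are non-autonomous on every non-Abelian group. They then proved local asymptotic and exponential stability of an observer built from an invariant cost and a general gain mapping.

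The stability theorems of [1] assume that the input, the state matrix and its inverse are bounded. Such assumptions also appear in the pose observer of Hua *et al.* [7], and in the globally convergent observers for matrix groups of Chang [8] and of Shanbhag and Chang [9]. On a noncompact group they exclude motions as simple as travel along a straight line. When the model is exact, other errors and architectures can avoid some of them. This is done for $\mathsf{SE}(3)$ in [10], and the body-frame error estimate in the proof of [8, Theorem II.15] uses no bound on the state. These works give sufficient conditions. They do not determine how much growth the observer of [1] can accommodate, or whether a different estimator could robustly accommodate more.

In this paper, we show that both questions have the same answer. The relevant quantity is the smallest singular value $\sigma(X)$ of $\mathrm{Ad}_X$.

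We first identify an obstruction, which we call a hidden direction (Theorem 4.3). Along a trajectory that has one, the observer of [1] fails for every positive semidefinite gain, even when the model is exact. No smooth observer on the same state space converges with bounded overshoot in the standard error. No estimator whatsoever recovers the bias if the bias and the references may drift by arbitrarily small total amounts.

We then construct a matching gain (Theorem 5.1). With the cost and the bias update of [1] left unchanged, and one scalar state added as a clock, small errors decay like
$$\exp\Big(-c\int_{t_0}^t\sigma(X(t'))\,dt'\Big)$$
for every continuous input on every connected Lie group. The extra state is unnecessary when a growth envelope is prescribed. This gives the exact threshold for such envelopes (Corollary 5.2). The cost must be smooth and nondegenerate, and the gain is not subject to uniform upper or lower bounds.

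Finally, we determine the groups on which all bounded inputs allow exponential or power law decay (Theorem 6.1). Under a hypothesis satisfied by all real algebraic groups, every other group has a bounded input with a hidden direction (Theorem 6.2). The classification separates the four applications listed in [1]: attitude, pose, homography and chained systems.

The Lyapunov function we use is that of [1]. Deducing decay from the energy dissipated over a time window is classical [11, 12]. Identifying parameters one at a time under a non-integrability condition is reminiscent of regressor extension and mixing [13], although we use no filters. Our robustness estimate is a local form of integral input-to-state stability [14].

Sections 2 and 3 fix the notation and the problem. Section 4 contains the lower bounds, Section 5 the gain design, and Section 6 the classification of groups. Section 7 treats pose estimation and Section 8 concludes.

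## 2. Notations and Definitions

Throughout, $G$ is a connected real Lie group of dimension $m$, with identity $I$ and Lie algebra $\mathfrak g$. No matrix representation is assumed. The left and right translates of $a\in\mathfrak g$ to $X\in G$ are written $X[a]$ and $[a]X$.

Fix an inner product $\langle\cdot,\cdot\rangle$ on $\mathfrak g$. It determines a norm $|\cdot|$, transposes, the operator norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and a left invariant Riemannian distance $\operatorname{dist}$ on $G$. Put
$$\sigma(X):=\|\mathrm{Ad}_X^{-1}\|^{-1}=\min_{|a|=1}|\mathrm{Ad}_Xa|.$$
We say that $\mathrm{Ad}$ has *at most linear growth* if $\|\mathrm{Ad}_X\|/(1+\operatorname{dist}(I,X))$ is bounded on $G$. Since $\operatorname{dist}(I,X^{-1})=\operatorname{dist}(I,X)$, one may use $\mathrm{Ad}_X^{-1}$ here instead. An *envelope* is a nondecreasing $C^1$ function $\omega\colon[0,\infty)\to[1,\infty)$.

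The radical of $\mathfrak g$ is $\mathfrak r$, its largest nilpotent ideal is $\mathfrak n$, and $\mathfrak s$ is a Levi factor. We use the following standard facts [15, 16].

- **(F1)** $[\mathfrak g,\mathfrak r]\subset\mathfrak n=\{a\in\mathfrak r:\mathrm{ad}_a\text{ is nilpotent}\}$.
- **(F2)** A noncompact real semisimple Lie algebra contains an element whose adjoint map has a nonzero real eigenvalue, and an element whose adjoint map is nilpotent and nonzero.
- **(F3)** A connected Lie group with compact semisimple Lie algebra is compact.

## 3. Problem Formulation

Consider, for $t\ge0$, the system
$$\dot X=X[u]+[w]X,\qquad u_y=u+b,\qquad y=h(X,\mathring y).\tag{1}$$
Here $h$ is a smooth right action of $G$ on the output space $M$, and $\mathring y$ is a known reference. The signals $u,w$ are continuous and the bias $b$ is $C^1$. Only $u_y$ and $y$ are measured. We call
$$\Delta:=|w|+|\dot b|$$
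the *drift*. A trajectory is *nominal* if $\Delta\equiv0$. Nominal trajectories are exactly the model of [1].

The term $w$ describes an unknown motion of the references. Suppose that the physical state obeys $\dot Y=Y[u]$ and that the references have moved to $h(N(t),\mathring y)$, where $\dot N=[w]N$ and $N(0)=I$. Then $X=NY$, the state relative to the references, obeys (1).

An *estimator* is an arbitrary map from the measured signals to a signal $\hat b$. An *implementable observer* is a system
$$\dot{\hat X}=\hat X[u_y-\hat b]-[\alpha]\hat X,\qquad \dot{\hat b}=\beta,\tag{2}$$
where $\alpha,\beta$ are $\mathfrak g$-valued functions of $(\hat X,y,\hat b,u_y,t)$ that vanish when $y=h(\hat X,\mathring y)$. This is the class of [1, Section 4], with the requirement that exact estimates remain exact. These functions, and the gains below, are assumed continuous, with continuous derivatives in $(\hat X,\hat b)$.

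We make the following standing assumption.

- **(A1)** A smooth cost $\phi\colon G\times M\to\mathbb R^+$ is given, with $\phi(\hat XZ,h(Z,y))=\phi(\hat X,y)$ for all $Z\in G$. The function $\psi:=\phi(\cdot,\mathring y)$ vanishes at $I$ and has positive definite Hessian there.

Such costs are constructed in [1, Proposition 6.1]. Define $g\in\mathfrak g$ by $\langle g,a\rangle=\mathrm D_1\phi(\hat X,y)[[a]\hat X]$ for all $a\in\mathfrak g$. The observer of [1] is
$$\dot{\hat X}=\hat X[u_y-\hat b]-[Kg]\hat X,\qquad \dot{\hat b}=\mathrm{Ad}_{\hat X}^\top g,\tag{3}$$
where the *gain* $K(\hat X,y,\hat b,u_y,t)$ is a linear map of $\mathfrak g$. We have right translated the gain mapping of [1] and taken the inner product to be $\Gamma^{-1}$, where $\Gamma$ is the symmetric positive definite bias gain of [1]. Thus every such $\Gamma$ is covered. A gain is *positive semidefinite* if $\langle a,Ka\rangle\ge0$ for all $a$. It need not be symmetric or bounded.

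**Example 3.1 (Pose estimation).** On $\mathsf{SE}(3)$, let $X=(R,p)$ and $y_i=R^\top(\mathring y_i-p)$. The cost $\frac12\sum_i|\hat Ry_i+\hat p-\mathring y_i|^2$ satisfies (A1) when three of the landmarks $\mathring y_i$ are not collinear [1, Section 7]. The signal $w$ is the velocity of a rigid motion of the landmarks. With $\mathfrak{se}(3)$ identified with $\mathbb R^3\times\mathbb R^3$,
$$\mathrm{Ad}_{(R,p)}(\Omega,V)=(R\Omega,\ RV+p\times R\Omega).$$
Hence $\sigma(X)$ lies between two constant multiples of $1/(1+|p|)$. □

## 4. Error Dynamics and Hidden Directions

The standard errors are $E=\hat XX^{-1}$ and $\tilde b=\hat b-b$. By the Morse lemma, there is a chart $\xi(E)\in\mathfrak g$ around $I$ in which $\psi=\frac12|\xi|^2$. Choose $0<r_0\le1$ so that the chart covers the closed ball $|\xi|\le r_0$. Define
$$J(E)a:=\mathrm D\xi(E)[[a]E],\qquad l^2:=|\xi|^2+|\tilde b|^2.$$
Then $l^2/2$ is the Lyapunov function of [1]. On the ball, $J$, $J^{-1}$, their derivatives and $\mathrm{Ad}_E^{\pm1}$ are bounded. The letters $C$ and $c$ denote positive constants that depend only on $G$, $\phi$ and the inner product. They may change from line to line.

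**Lemma 4.1.** While $l<r_0$, the errors of (3) satisfy $g=J^\top\xi$ and
$$\dot\xi=-J\big(Kg+\mathrm{Ad}_{\hat X}\tilde b+\mathrm{Ad}_Ew\big),\qquad \dot{\tilde b}=\mathrm{Ad}_{\hat X}^\top g-\dot b.\tag{4}$$
Let $K$ be positive semidefinite and put $q:=\langle g,Kg\rangle$. There is a constant $C_0\ge1$, independent of $K$ and the trajectory, such that
$$\tfrac12\tfrac{d}{dt}l^2\le-q+C_0l\Delta,\qquad l(t)^2+2\int_{t'}^tq\le\Big(l(t')+C_0\int_{t'}^t\Delta\Big)^2\quad(t'\le t).\tag{5}$$
□

The proof is in the Appendix.

An implementable observer has *profile* $\Theta$ along a nominal trajectory if, for each $t_0\ge0$, every solution with sufficiently small $l(t_0)$ satisfies
$$l(t)\le\Theta(t,t_0)\,l(t_0)\qquad(t\ge t_0).$$
It *converges with bounded overshoot* if it has a bounded profile with $\Theta(t,t_0)\to0$ as $t\to\infty$ for each $t_0$. Uniform local exponential stability, the conclusion of [1, Theorem 5.3], is a special case.

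**Lemma 4.2.** Suppose that an implementable observer has a profile $\Theta\le\bar\Theta$ along a nominal trajectory, where $\bar\Theta$ is a constant. Then every $C^1$ curve $v$ in $\mathfrak g$ satisfies
$$|v(t)|\le\Theta(t,t_0)|v(t_0)|+C\bar\Theta\int_{t_0}^t\big(|\dot v|+|\mathrm{Ad}_Xv|\big).\tag{6}$$
In particular, if $X$ is constant on $[t_0,t]$, then
$$\Theta(t,t_0)\ge1-C\bar\Theta\,(t-t_0)\,\sigma(X).\tag{7}$$
□

*Proof:* The error of (2) obeys $\dot\xi=-J(\alpha+\mathrm{Ad}_{\hat X}\tilde b)$ and $\dot{\tilde b}=\beta$. Let $\Phi$ be the transition matrix of its linearization at zero. It is the derivative of the flow at zero, so $\|\Phi(t,t')\|\le\Theta(t,t')$.

At $\xi=0$, both $\alpha$ and $\beta$ vanish for every $\tilde b$. The linearized vector field therefore maps $(0,v)$ to $(-J(I)\mathrm{Ad}_Xv,0)$. It follows that $(0,v(t))$ solves the linearized equation with the forcing term $(J(I)\mathrm{Ad}_Xv,\dot v)$. Variation of constants gives (6). For (7), take a constant unit vector $v$ with $|\mathrm{Ad}_Xv|=\sigma(X)$. ■

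A *hidden direction* of a trajectory is a nonzero limit $v_\infty=\lim_{t\to\infty}v(t)$ of a $C^1$ curve in $\mathfrak g$ such that
$$\int_0^\infty|\dot v|\,dt<\infty,\qquad \int_0^\infty|\mathrm{Ad}_Xv|\,dt<\infty.\tag{8}$$
Since $|\mathrm{Ad}_Xv|\ge\sigma(X)|v|$, a hidden direction can exist only if $\int_0^\infty\sigma(X)<\infty$.

**Theorem 4.3.** Consider a nominal trajectory with a hidden direction.

(a) For every $\epsilon>0$ there is a second trajectory of (1), with the same $X$, $u_y$ and $y$, whose bias $b'$ and drift $\Delta'$ satisfy
$$\sup_t|b'(t)-b|+\int_0^\infty\Delta'\le\epsilon,\qquad \lim_{t\to\infty}b'(t)\ne b.$$
Hence no estimator has a bias error tending to zero on both.

(b) No implementable observer converges with bounded overshoot along the nominal trajectory.

(c) For every positive semidefinite gain and every $t_0\ge0$, there is an open set of initial errors of (3), with $(I,0)$ in its closure, from which $\tilde b\not\to0$ along the nominal trajectory.

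For gains satisfying $\langle a,Ka\rangle\ge\underline k|a|^2$ with a constant $\underline k>0$, conclusion (c) also holds if the second condition in (8) is replaced by $\int_0^\infty|\mathrm{Ad}_Xv|^2<\infty$. □

*Proof:* (a) Scale $v$ by a small positive factor and put
$$u'=u-v,\qquad b'=b+v,\qquad w'=\mathrm{Ad}_Xv.$$
Then $u'+b'=u_y$ and $X[u']+[w']X=X[u]$. The drift is $\Delta'=|\dot v|+|\mathrm{Ad}_Xv|$, and $b'\to b+v_\infty$.

(b) Otherwise, letting $t\to\infty$ and then $t_0\to\infty$ in (6) gives $v_\infty=0$.

(c) Normalize $|v_\infty|=1$. By (5), a solution with $l(t_1)<r_0$ exists for all later times and has nonincreasing $l$. By (4),
$$\tfrac d{dt}\langle\tilde b,v\rangle=\langle g,\mathrm{Ad}_E\mathrm{Ad}_Xv\rangle+\langle\tilde b,\dot v\rangle.\tag{9}$$
The total variation of $\langle\tilde b,v\rangle$ on $[t_1,\infty)$ is thus at most
$$C\,l(t_1)\int_{t_1}^\infty\big(|\dot v|+|\mathrm{Ad}_Xv|\big).$$
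Choose $t_1\ge t_0$ so large that this is at most $l(t_1)/4$ and that $|v(t_1)|>1/2$. The set
$$\{\,l<r_0,\ \langle\tilde b,v(t_1)\rangle>l/2\,\}$$
is open and has zero in its closure. A solution in this set at time $t_1$ satisfies $\langle\tilde b,v\rangle\ge l(t_1)/4>0$ thereafter. The flow from $t_0$ to $t_1$ is a local homeomorphism fixing zero, so the preimage of this set has the required properties.

For the last assertion, (5) gives $\int_{t_1}^\infty|g|^2\le l(t_1)^2/(2\underline k)$. Estimate the first term of (9) by the Cauchy–Schwarz inequality and argue as before. ■

**Remark 4.4.** Hidden directions describe the ambiguity in (a) exactly. Two trajectories with the same $X$ and $u_y$ satisfy $w'-w=\mathrm{Ad}_X(b'-b)$. If both have integrable drift, their limiting biases either agree or differ by a hidden direction. Part (a) does not involve a choice of state error. It therefore also applies to designs such as [8, 10], which may converge when the model is exact. □

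**Proposition 4.5.** Suppose that $\mathrm{Ad}(G)$ is unbounded. For every envelope $\omega$ tending to infinity, there are a nominal trajectory and a $C^1$ curve $v$ of finite length with nonzero limit such that
$$\|\mathrm{Ad}_X^{-1}\|=O(\omega),\qquad|\mathrm{Ad}_Xv|=1/\omega.$$
For $\omega=(1+t)^d$ with a suitable integer $d\ge1$, the input can be taken constant. □

*Proof:* We first find $a\in\mathfrak g$ with $P:=\mathrm{ad}_a$ nilpotent and nonzero. If $\mathfrak n$ is not central, take a noncentral $a\in\mathfrak n$. Otherwise $[\mathfrak r,\mathfrak r]$ is central by (F1), so $\mathfrak r$ is nilpotent and $\mathfrak r=\mathfrak n$ is central. Then $\mathfrak s$ is noncompact by (F3), and (F2) supplies $a$.

Let $P^d\ne0=P^{d+1}$, and choose a unit vector $x$ with $P^dx\neq0$. Put
$$\theta=\omega^{1/d},\qquad X=\exp(\theta a),\qquad v=\theta^{-d}e^{-\theta P}x.\tag{10}$$
The curve $v$ is a polynomial in the bounded monotone function $1/\theta$. It therefore has finite length, and its limit is $(-P)^dx/d!$. Moreover $\mathrm{Ad}_Xv=x/\omega$ and $\|e^{-\theta P}\|=O(\omega)$. The input is $u=\dot\theta a$. ■

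By the last assertion of Theorem 4.3, whenever $\mathrm{Ad}(G)$ is unbounded there is a constant input that defeats every gain with a uniform lower bound $\underline k>0$. A design for general unbounded motions must give up that bound.

## 5. Observer Design and Analysis

We keep (3) and choose only $K$. The bias components are corrected one at a time. While component $j$ is active, a large gain confines $g$ to the single direction that updates only that component. The gain in this direction is matched to the strength of its coupling to the bias.

Let $e_1,\dots,e_m$ be an orthonormal basis of $\mathfrak g$. Let $\chi\colon\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to $0$ near the integers and to $1$ on $[1/3,2/3]$. A *clock* is a $C^1$ function $\tau(t)$ with $\dot\tau>0$. With $A:=\mathrm{Ad}_{\hat X}$ and $\hat u:=u_y-\hat b$, define
$$s_j:=|A^{-\top}e_j|^{-1},\qquad n_j:=s_jA^{-\top}e_j,$$
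$$\kappa:=\|A\|_F\big(1+\|A^{-1}\|_F^2|\hat u|^2\big)^{1/2},\qquad k:=\kappa+\kappa^2/\dot\tau.$$
Then
$$|n_j|=1,\qquad A^\top n_j=s_je_j,\qquad \sigma(\hat X)\le s_j\le\|A\|\le\kappa\le k.\tag{11}$$
We propose the gain
$$K:=k\,\mathrm{Id}-\chi(\tau)\,(k-s_j)\,n_jn_j^\top,\qquad j\equiv\lfloor\tau\rfloor+1\pmod m.\tag{12}$$
It is symmetric positive definite. Its eigenvalue on $n_j^\perp$ is $k$, and its eigenvalue along $n_j$ lies in $[s_j,k]$. The index changes only where $\chi$ vanishes, so $K$ is continuous in $t$ and smooth in its other arguments.

**Theorem 5.1.** Under (A1), there are constants $r,C,c>0$ with the following properties. Consider the observer (3), (12) along any trajectory of (1), and suppose that
$$l(t_0)+\int_{t_0}^\infty\Delta\le r.\tag{13}$$

(a) If $\dot\tau(t)\le\Lambda\,\sigma(X(t))$ for all $t\ge t_0$ and some $\Lambda\ge1$, then the solution exists for all $t\ge t_0$ and, with $\lambda=c\Lambda^{-3}$,
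$$l(t)\le Ce^{-\lambda(\tau(t)-\tau(t_0))}\,l(t_0)+C\int_{t_0}^te^{-\lambda(\tau(t)-\tau(t'))}\Delta(t')\,dt'.\tag{14}$$

(b) If $\tau$ is instead generated by $\dot\tau=\|A^{-1}\|_F^{-1}$, then, with no condition on $X$ or $u$, the solution exists for all $t\ge t_0$ and
$$l(t)\le Ce^{-c\int_{t_0}^t\sigma(X)}\,l(t_0)+C\int_{t_0}^te^{-c\int_{t'}^t\sigma(X)}\Delta(t')\,dt'.$$

In particular, $l\to0$ if $\tau\to\infty$ in case (a), or if $\int^\infty\sigma(X)=\infty$ in case (b). □

*Proof:* Take $r=r_0/(2C_0)$. By (5), $l\le r_0/2$ as long as the solution exists, so it exists for all $t\ge t_0$. We first prove (a).

A *phase* is a time interval on which $\tau$ runs between consecutive integers. Its *plateau* is the part on which the fractional part of $\tau$ lies in $[1/3,2/3]$. A *cycle* consists of $m$ consecutive phases. Fix a cycle $[t_a,t_b]$ with $t_a\ge t_0$, and put
$$Q:=\int_{t_a}^{t_b}q,\qquad \mathcal D:=\int_{t_a}^{t_b}\Delta,\qquad L:=l(t_a)+C_0\mathcal D,\qquad \varepsilon:=\sqrt Q+\mathcal D.$$
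By (5), $l\le L\le1$ on the cycle, and
$$2Q\le L^2-l(t_b)^2\le1.\tag{15}$$
We will bound $l(t_b)$ in terms of $\varepsilon$.

*Step 1: the inactive components move little.* In the phase with index $j$, write $s=s_j$, $n=n_j$ and $g=\gamma n+g_\perp$ with $g_\perp\perp n$. Then
$$q\ge s\gamma^2+k|g_\perp|^2\ge s|g|^2.\tag{16}$$
Define $F:=\kappa|g_\perp|+q+\Delta$ on each phase. Since $\kappa^2/k\le\dot\tau$, the Cauchy–Schwarz inequality and (15) give
$$\int_{t_a}^{t_b}F\le\sqrt{mQ}+Q+\mathcal D\le C\varepsilon.\tag{17}$$
By (4) and (11),
$$|\dot{\tilde b}-s\gamma e_j|=|A^\top g_\perp-\dot b|\le F.\tag{18}$$
Thus each component $\tilde b_i=\langle\tilde b,e_i\rangle$ has total variation at most $C\varepsilon$ over the phases other than its own. Now set
$$W_j:=|\xi|^2+\tilde b_j^2=l^2-\sum_{i\ne j}\tilde b_i^2.$$
By (5) and (18),
$$\dot W_j\le CLF\quad\text{during phase }j.\tag{19}$$

*Step 2: a scalar equation on the plateau.* On the plateau, $Kg=s\gamma n+kg_\perp$. Put
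$$\mu:=|J^{-\top}n|^{-1},\qquad\nu:=\mu J^{-\top}n,\qquad\rho:=\langle\nu,\xi\rangle.$$
Then $|\nu|=1$ and $c\le\mu\le C$. We claim that
$$|\dot\rho+\mu s(\gamma+\tilde b_j)|\le CF.\tag{20}$$
First, (4) and (11) give
$$\langle\nu,\dot\xi\rangle=-\mu s(\gamma+\tilde b_j)-\mu\langle n,\mathrm{Ad}_Ew\rangle.$$
Second, $\xi=(\gamma/\mu)\nu+J^{-\top}g_\perp$ and $\langle\dot\nu,\nu\rangle=0$. Hence
$$|\langle\dot\nu,\xi\rangle|\le C|\dot\nu|\,|g_\perp|.$$
To estimate $\dot\nu$, note that $\nu$ is the normalization of $J^{-\top}z$, where $z:=A^{-\top}e_j$. Therefore
$$|\dot\nu|\le C\big(|\dot\xi|+|\dot z|/|z|\big).$$
Equation (3) gives $\dot A=A\,\mathrm{ad}_{\hat u}-\mathrm{ad}_{Kg}A$, and so
$$\dot z=-A^{-\top}\mathrm{ad}_{\hat u}^\top e_j+\mathrm{ad}_{Kg}^\top z.$$
Since $1/|z|=s\le\|A\|$, the definition of $\kappa$ yields $|\dot z|/|z|\le C(\kappa+|Kg|)$. Using $l\le1$, we also have
$$|\dot\xi|\le C(|Kg|+\kappa+\Delta),\qquad|Kg|\le C\kappa+k|g_\perp|.$$
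Consequently,
$$|\dot\nu|\,|g_\perp|\le C\big(\kappa|g_\perp|+k|g_\perp|^2+\Delta|g_\perp|\big)\le CF.$$
This proves (20), with a constant independent of $A$ and $u$.

*Step 3: the active component becomes small.* On the plateau use the measure $d\varsigma=\mu s\,dt$. Since $\hat X=EX$,
$$s\ge\sigma(\hat X)\ge c\,\sigma(X)\ge c\dot\tau/\Lambda.$$
The plateau therefore contains three adjacent intervals $\mathcal I_1,\mathcal I_2,\mathcal I_3$, each of $\varsigma$-measure $\delta=c/\Lambda\le1$. Let $\mathcal I$ be their union. By (16) and the Cauchy–Schwarz inequality,
$$\int_{\mathcal I}|\xi|^2d\varsigma\le CQ,\qquad\int_{\mathcal I}|\gamma|\,d\varsigma\le C\sqrt Q.$$
The first bound provides times $t_1\in\mathcal I_1$ and $t_3\in\mathcal I_3$ at which $|\rho|\le|\xi|\le C\sqrt{Q/\delta}$. The second, with (17) and (18), shows that $\tilde b_j$ varies by at most $C\varepsilon$ on $\mathcal I$. Integrating (20) gives
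$$\Big|\int_{t_1}^{t_3}\tilde b_j\,d\varsigma\Big|\le C\delta^{-1/2}\varepsilon.$$
The interval $[t_1,t_3]$ has $\varsigma$-measure at least $\delta$. Hence $|\tilde b_j(t_1)|\le C\delta^{-3/2}\varepsilon$, and $W_j(t_1)\le C\Lambda^3\varepsilon^2$. By (17) and (19),
$$W_j\le C(\Lambda^3\varepsilon^2+L\varepsilon)\quad\text{at the end of phase }j.\tag{21}$$

*Step 4: contraction over a cycle.* Estimate (21) controls each $\tilde b_j$ at the end of its phase, and Step 1 controls its subsequent change. For the last phase, (21) also controls $\xi(t_b)$. Summing and applying Young's inequality, we obtain
$$l(t_b)^2\le C(\Lambda^3\varepsilon^2+L\varepsilon)\le\tfrac12L^2+B(2Q+\mathcal D^2),$$
where $B=C\Lambda^3\ge1$. Substitution of (15) gives
$$l(t_b)^2\le\Big(1-\frac1{2B+2}\Big)L^2+\mathcal D^2.$$
With $\lambda:=1/(8mB)$, it follows that
$$l(t_b)\le e^{-m\lambda}\,l(t_a)+(C_0+1)\mathcal D.$$
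Iterate this over consecutive complete cycles in $[t_0,t]$, and use (5) on the remaining pieces at the two ends. On each cycle and each remaining piece, $\tau$ increases by at most $m$. Since $m\lambda\le1$, this proves (14).

For (b), the bound $l\le r_0/2$ implies $c\,\sigma(X)\le\dot\tau\le C\sigma(X)$ along the solution. Steps 1–4 use the clock only along that solution, so they apply with a fixed $\Lambda$. The final assertion follows by dominated convergence. ■

For a system at rest, part (b) halves the error in a time of order $1/\sigma(X)$. By (7), no implementable observer with a fixed overshoot bound improves this order.

**Corollary 5.2.** Suppose that (A1) holds and $\mathrm{Ad}(G)$ is unbounded. Given an envelope $\omega$, consider the trajectories with $\|\mathrm{Ad}_{X(t)}^{-1}\|=O(\omega(t))$, with no bound on the input.

(a) If $\int_0^\infty dt/\omega=\infty$, then a single gain makes the error of (3) tend to zero along all these trajectories, whenever (13) holds. On the nominal ones, it converges with bounded overshoot.

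(b) If $\int_0^\infty dt/\omega<\infty$, then one of these trajectories is nominal and has a hidden direction. All conclusions of Theorem 4.3 apply to it. □

*Proof:* For (a), use Theorem 5.1(a) with $\dot\tau=1/\omega$. The gain does not depend on $\Lambda$. Part (b) follows from Proposition 4.5. ■

## 6. Classifying Lie Groups for Bounded Inputs

We now retain the assumption of [1] that the input is bounded, and impose nothing on the state. In the next theorem, the constants $\bar\Theta,\lambda>0$ may depend on the trajectory but not on $t_0$.

**Theorem 6.1.** Let $G$ be a connected Lie group and assume (A1).

(a) Some implementable observer has a profile $\bar\Theta e^{-\lambda(t-t_0)}$ along every nominal trajectory with bounded input if and only if $\mathrm{Ad}(G)$ is bounded.

(b) Some implementable observer has a profile $\bar\Theta\big(\frac{1+t_0}{1+t}\big)^{\lambda}$ along every nominal trajectory with bounded input if and only if $\mathrm{Ad}$ has at most linear growth.

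When these conditions hold, (3), (12) is such an observer, with $\tau=t$ and $\tau=\log(1+t)$ respectively. Its error also tends to zero for bounded inputs in the presence of drift, whenever (13) holds. □

*Proof:* If $\mathrm{Ad}(G)$ is bounded, then $\sigma$ is bounded below and Theorem 5.1(a) applies with $\tau=t$.

Suppose that $\mathrm{Ad}$ has at most linear growth, $u$ is bounded and $w$ is integrable. Write $X=NY$ as in Section 3. Then $\operatorname{dist}(I,Y(t))=O(1+t)$, and Grönwall's inequality gives $\|\mathrm{Ad}_N^{-1}\|\le\exp(C\int_0^\infty|w|)$. Thus $\|\mathrm{Ad}_X^{-1}\|=O(1+t)$, and Theorem 5.1(a) applies with $\tau=\log(1+t)$.

For the converses, we construct a trajectory with continuous input $|u|\le1$ that rests at points $X_i$ during intervals $[t_i,T_i]$. Start with $X_0=I$ and $T_0=0$. Once $X_i$ is chosen, it can be reached at a time
$$t_i\le T_{i-1}+\operatorname{dist}(I,X_{i-1})+\operatorname{dist}(I,X_i)+1.$$

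If $\mathrm{Ad}(G)$ is unbounded, choose $X_i$ with $\sigma(X_i)\le i^{-2}$, and put $T_i=t_i+i$.

If $\mathrm{Ad}$ does not have at most linear growth, then $(1+\operatorname{dist}(I,X))\sigma(X)$ has infimum zero. We can therefore choose $X_i$ with $(1+t_i)\sigma(X_i)\le i^{-2}$, and put $1+T_i=i(1+t_i)$.

In either case, (7) gives $\Theta(T_i,t_i)\ge1-C\bar\Theta/i$. The proposed profiles take the values $\bar\Theta e^{-\lambda i}$ and $\bar\Theta i^{-\lambda}$ respectively, a contradiction for large $i$. ■

Theorem 6.1 leaves open whether other groups allow slower convergence. We exclude this under the following assumption.

- **(A2)** For every $a\in\mathfrak g$, the nilpotent part in the Jordan decomposition of $\mathrm{ad}_a$ equals $\mathrm{ad}_{a'}$ for some $a'\in\mathfrak g$.

This holds for the Lie algebra of every real algebraic matrix group, and for all nilpotent, semisimple and compact Lie algebras.

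**Theorem 6.2.** Under (A2), $\mathrm{Ad}$ has at most linear growth if and only if both of the following conditions hold.

(a) For every $a\in\mathfrak g$, all eigenvalues of $\mathrm{ad}_a$ lie on the imaginary axis.

(b) $[\mathfrak n,[\mathfrak n,\mathfrak g]]=0$.

If either condition fails, then, even without (A2), some nominal trajectory with bounded input has a hidden direction. □

*Proof:* We begin with the last assertion. There are three cases.

*Case 1: condition (a) fails.* After a change of sign, some $\mathrm{ad}_a$ has a nonzero stable subspace. Take $X=\exp(ta)$ and a constant $v\ne0$ in that subspace.

*Case 2: some $a\in\mathfrak n$ has $\mathrm{ad}_a^2\ne0$.* Use (10) with this $a$ and $\theta=1+t$. The input is constant and $d\ge2$, so (8) holds.

*Case 3: condition (b) fails, but $\mathrm{ad}_a^2=0$ for all $a\in\mathfrak n$.* By polarization, there are $a_1,a_2\in\mathfrak n$ such that $P_i=\mathrm{ad}_{a_i}$ satisfy
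$$P_1^2=P_2^2=0,\qquad P_1P_2=-P_2P_1\ne0.$$
We drive the system along a logarithmic spiral. With $T=1+t$, put
$$p_1=T\cos\log T,\qquad p_2=T\sin\log T,\qquad u=\dot p_1a_1+\dot p_2a_2,\qquad X(0)=\exp a_1.$$
The input is bounded and $p_1\dot p_2-p_2\dot p_1=T$. Solving $\frac d{dt}\mathrm{Ad}_X=\mathrm{Ad}_X\mathrm{ad}_u$ gives
$$\mathrm{Ad}_X=\mathrm{Id}+Z,\qquad Z=p_1P_1+p_2P_2+\tfrac12(T^2-1)P_1P_2,\qquad Z^2=0.$$
Choose $x$ with $P_1P_2x\ne0$, and set $v=T^{-2}(\mathrm{Id}-Z)x$. Then $\mathrm{Ad}_Xv=T^{-2}x$, $\dot v=O(T^{-2})$ and $v\to-\frac12P_1P_2x$. This limit is a hidden direction.

In each case, $\int^\infty\sigma(X)<\infty$ along a trajectory with bounded input. Hence $\mathrm{Ad}$ does not have at most linear growth.

Conversely, assume (a), (b) and (A2). Let $\mathfrak j$ be the ideal $[\mathfrak n,\mathfrak g]$. Let $\pi$ denote the representations of $G$ and $\mathfrak g$ on $\mathfrak j\oplus\mathfrak g/\mathfrak j$ induced by the adjoint representation. We claim that $\pi(G)$ is bounded.

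By (b), $\pi(\mathfrak n)=0$, so $\pi(\mathfrak r)$ commutes with $\pi(\mathfrak g)$ by (F1). By (a) and (F2), $\mathfrak s$ is compact. Let $a\in\mathfrak r$, and take $a'$ from (A2). The image of $a'$ in the compact semisimple algebra $\mathfrak g/\mathfrak r$ has nilpotent adjoint map, so it is zero. By (F1), $a'\in\mathfrak n$.

Thus $\pi(a)=\pi(a-a')$ is induced by the semisimple part of $\mathrm{ad}_a$. It is semisimple with imaginary spectrum, and so generates a bounded group. It follows from (F3) that $\pi(G)$ is a product of a compact group and finitely many bounded central one-parameter groups. This proves the claim.

Choose a linear complement to $\mathfrak j$ and write
$$\mathrm{Ad}_X=\begin{bmatrix}A_1&A_3\\0&A_2\end{bmatrix},\qquad \mathrm{ad}_u=\begin{bmatrix}U_1&U_3\\0&U_2\end{bmatrix}.$$
The blocks $A_1^{\pm1}$ and $A_2^{\pm1}$ are bounded on $G$. Along $\dot X=X[u]$,
$$\tfrac d{dt}(A_3A_2^{-1})=A_1U_3A_2^{-1},$$
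which has norm at most $C|u|$. Integration along a shortest path from $I$ to $X$ gives $\|A_3\|\le C\operatorname{dist}(I,X)$. ■

Condition (a) alone characterizes polynomial volume growth of $G$ [17, 18]. It does not suffice here. The following table applies Theorems 6.1 and 6.2 to familiar groups. As in [1], every component of the input may be biased.

| Group | Outcome for bounded inputs |
|---|---|
| $\mathsf{SO}(3)$; any compact or Abelian group | Exponential decay is achievable |
| $\mathsf{SE}(2)$, $\mathsf{SE}(3)$; non-Abelian two-step nilpotent groups | Power law decay is achievable, exponential decay is not |
| $\mathsf{SL}(3)$; similarity groups | Some input has a hidden direction, as (a) fails |
| Nilpotent groups of step at least three, including those of two-input chained systems with at least four states | Some input has a hidden direction, as (b) fails |

**Remark 6.3.** Assumption (A2) cannot be dropped from the algebraic criterion. Let $\mathfrak g=\mathbb Ra\ltimes\mathbb C^3$, where $a$ acts by $\mathrm i\,\mathrm{Id}+P$ and $P$ is a nilpotent Jordan block of size three. Conditions (a) and (b) hold. However, if $P^2x\ne0$, then $v=(1+t)^{-2}e^{-tP}x$ gives a hidden direction along $X=\exp(ta)$. □

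## 7. Example: Pose Estimation Along Unbounded Trajectories

We return to Example 3.1. Let $\mathrm e^1,\mathrm e^2,\mathrm e^3$ be the standard basis of $\mathbb R^3$. Consider the straight motion $R=I_{3\times3}$, $p=\omega(t)\mathrm e^1$, where $\omega$ is an envelope tending to infinity. The curve
$$v=(\mathrm e^3/\omega,\ \mathrm e^2)\qquad\text{satisfies}\qquad \mathrm{Ad}_Xv=(\mathrm e^3/\omega,\ 0).$$
It has finite length and tends to $(0,\mathrm e^2)$. In physical terms, a lateral velocity bias together with a vanishing gyroscope bias produces the same measurements as a rotation of the landmarks at the rate $1/\omega$. This bias is hidden when the total angle $\int_0^\infty dt/\omega$ is finite.

At constant speed, $\omega=1+t$, the function $1/\omega$ is square integrable but not integrable. The two pose observers in [1, Section 7], which generalize [5] and [6], have gains with constant positive definite symmetric part. By the last assertion of Theorem 4.3, both fail to recover the bias from some arbitrarily small initial errors. The gain (12) with $\tau=\log(1+t)$ restores local convergence for this motion and for every other motion with bounded input. It uses the same cost and the same bias update.

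With the clock $\tau=\log\log(e+t)$, the observer converges locally for all motions with $|p|=O(t\log t)$, however fast the body rotates. The clock of Theorem 5.1(b) does so whenever $\int^\infty dt/(1+|p|)=\infty$.

For $\omega=(e+t)\log^{1+\epsilon}(e+t)$ with any $\epsilon>0$, the straight motion has a hidden direction. No positive semidefinite gain then gives local convergence, and no estimator tolerates arbitrarily small integrable drift.

## 8. Conclusion

The boundedness assumptions in the local stability theory of [1] can be replaced by a growth condition, at the price of a gain that is not uniformly bounded. On every connected group with unbounded adjoint representation, the admissible envelopes for $\|\mathrm{Ad}_X^{-1}\|$ are exactly those with nonintegrable reciprocal. In this respect the gain mappings of [1] do as well as any estimator that tolerates small integrable drift. Under (A2), all bounded inputs can be handled exactly when $\mathrm{Ad}$ grows at most linearly.

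The convergence results are local. The gain (12) can be large, and we have not analyzed its response to general measurement noise. For groups that violate (A2), we have not classified when convergence slower than a power law is possible.

## Appendix

**Proof of Lemma 4.1.** Invariance gives $\phi(\hat X,y)=\psi(E)$. Hence
$$\langle g,a\rangle=\mathrm D\psi(E)[[a]E]=\langle\xi,Ja\rangle,$$
which means $g=J^\top\xi$. Differentiating $E=\hat XX^{-1}$ and using $u_y-\hat b=u-\tilde b$, we find
$$\dot E=-\big[Kg+\mathrm{Ad}_{\hat X}\tilde b+\mathrm{Ad}_Ew\big]E.$$
Together with (3), this gives (4). The terms containing $\mathrm{Ad}_{\hat X}$ cancel in the derivative of $l^2$, leaving
$$\tfrac12\tfrac d{dt}l^2=-q-\langle g,\mathrm{Ad}_Ew\rangle-\langle\tilde b,\dot b\rangle\le-q+C_0l\Delta.$$
Since $q\ge0$, we have $\frac d{dt}\sqrt{l^2+\epsilon}\le C_0\Delta$ for every $\epsilon>0$. Therefore $l(t)\le H(t):=l(t')+C_0\int_{t'}^t\Delta$. It follows that
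$$\tfrac d{dt}l^2+2q\le2C_0H\Delta=\tfrac d{dt}H^2,$$
and integration completes the proof of (5). ■
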